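\documentclass[final,1p,times]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\biboptions{numbers,sort&compress}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newdefinition{definition}{Definition}[section]
\newdefinition{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}

\begin{document}
\begin{frontmatter}

\title{Necessity of decoupling and of convexity for well-posed Lipschitz forward-backward SDEs with diffusion asymptotically linear in $Z$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study nonlinear, fully coupled forward-backward stochastic differential equations (FBSDEs) in any dimension. The coefficients are random and Lipschitz, and may depend on the mean of the solution. The forward diffusion is $D(t)Z$ plus a term sublinear in $Z$, with $D$ deterministic and left-continuous. Suppose that, on the single interval $[0,T]$, the system is uniquely solvable for all nonhomogeneous terms and the solution is continuous in the terminal value. We prove that, with the mean frozen, the system is then well posed on every interval $[t,T]$, $t>0$, with $X-DY$ prescribed at time $t$, and has a decoupling field $Y=\Lambda_t(X-DY)$ that is continuous in space. For interaction through the conditional law given a common noise, and a diffusion free of $Z$, no freezing is needed. For classical FBSDEs with diffusion free of $Z$, a regular decoupling field exists if and only if every initial point has a locally stable solution with a common constant. For indefinite backward control with linear dynamics and a running cost that is strongly convex in the control and asymptotically quadratic in $Z$, with a continuous deterministic weight, well-posedness of the Hamiltonian systems forces convexity of the cost, apart from its initial and mean-field terms. Examples show that the continuity assumption, the freezing and the coordinate $X-DY$ cannot be dispensed with.
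\end{abstract}

\end{frontmatter}

\section{Introduction}

Fully coupled FBSDEs are the optimality systems of stochastic control problems and differential games. Contraction arguments solve them on short intervals \cite{Antonelli,Zhang}, and two main methods reach long ones. The method of continuation \cite{HP,Yong97,PW} uses monotonicity to solve the system for all nonhomogeneous terms. The decoupling method looks for a relation $Y(t)=\Lambda_t(X(t))$ between the backward and forward components. It began with the four step scheme \cite{MPY} and the work of Delarue \cite{Delarue}. Ma, Wu, Zhang and Zhang \cite{MWZZ} and Fromm and Imkeller \cite{FI} developed it for random coefficients; see \cite{HRT,Zhou} for recent work. In this theory, a uniformly Lipschitz field $\Lambda$ serves as a sufficient condition for well-posedness.

In linear quadratic (LQ) control the field is given by a Riccati equation, and converse results are available. For indefinite forward problems, uniform convexity of the cost implies solvability of the Riccati equation \cite{SLY,SXY}. Backward LQ problems were studied in \cite{LZ}, and with mean-field terms in \cite{LSX,XXY}. Sun, Wu and Xiong \cite{SWX} treated indefinite weights under uniform convexity. Wang and Zhang \cite{WZ} considered the indefinite mean-field case. They note that unique solvability of the Hamiltonian FBSDE is difficult to decide directly, and they characterize uniform convexity by two Riccati equations instead.

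This leaves two questions. Can an FBSDE be well posed without being decoupled? Can a Hamiltonian system be well posed when the cost is not convex? For ordinary differential equations both answers are yes. The Riccati solution explodes at the first conjugate point, whereas the boundary value problem is typically well posed again beyond it. Yong \cite{Yong99} found that noise changes this for a class of linear FBSDEs with constant coefficients: solvability for all terminal values requires a determinant condition at every time. See also \cite[Chapter 2]{MY} and, for linear systems with random coefficients, \cite{Yong06}. These are the closest earlier results that we know, and we know of no nonlinear counterpart.

We answer both questions for nonlinear systems with random Lipschitz coefficients whose forward diffusion is $D(t)Z+o(|Z|)$, with $D$ deterministic and left-continuous. No monotonicity, smallness or nondegeneracy is imposed on the FBSDE. The contributions are the following.

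(i) Assume unique solvability on $[0,T]$ for all nonhomogeneous terms, and continuity in the terminal value. Then the system with frozen mean is well posed on each $[t,T]$, $t>0$, and decouples in the coordinate $X-DY$ (Theorem \ref{th:main}). No modulus of continuity is required, and the theorem covers systems whose linearization is ill posed. If the interaction is through the conditional law given a common noise and the diffusion is free of $Z$, the full McKean--Vlasov system is well posed on each such interval (Theorem \ref{th:common}).

(ii) For classical FBSDEs with diffusion free of $Z$, we prove a converse to the decoupling theorem of \cite{MWZZ}. A regular decoupling field exists exactly when every initial point has a solution that is locally stable under terminal perturbations, with a common constant (Theorem \ref{th:iff}). In this setting a locally stable solution is automatically the only solution (Theorem \ref{th:local}).

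(iii) Consider backward control with linear dynamics and a running cost that has a Lipschitz gradient, is strongly convex in the control, and is asymptotically quadratic in $Z$ with a continuous deterministic weight. If the Hamiltonian system is well posed for all linear perturbations of the cost, then the cost is convex, apart from its initial and mean-field terms. Uniform Lipschitz well-posedness gives uniform convexity (Theorem \ref{th:convex}).

The coordinate $X-DY$ is suggested by the matrix $(I+\Upsilon R_{11})^{-1}\Upsilon$ in \cite{WZ}; see Remark \ref{rem:LQ}. The main tool is a splicing estimate. A Brownian increment just before time $t$ selects one of several solutions on $[t,T]$. The selection requires a large $Z$ for a short time, and the equations detect it only through the change in $X-DY$. Concentrating a diffusion coefficient on a short interval goes back to Peng's spike variation \cite{Peng}. Other borrowed arguments are credited where they are used.

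Section 2 contains the setting, and Section 3 the splicing estimate and the main theorem. Section 4 treats regular decoupling fields and Section 5 treats convexity. Examples and concluding remarks follow in Sections 6 and 7.

\section{Problem formulation and preliminaries}

Let $W$ be a $d$-dimensional Brownian motion, $d\ge1$, with augmented natural filtration $\mathbb F=\{\cF_t\}_{0\le t\le T}$, and put $\E_t=\E[\,\cdot\,|\cF_t]$. We write $\cL^2_{\cF_t}$ for square integrable $\cF_t$-measurable random variables, and $\cL^2_{\mathbb F}(t,T)$ for square integrable progressively measurable processes. For $\Theta=(X,Y,Z)$ with values in $\R^n\times\R^m\times\R^{m\times d}$, consider
\begin{equation}\label{eq:sys}
\left\{\begin{aligned}
&dX=[b(s,\Theta,\E\Theta)+\alpha]ds+[\sigma(s,\Theta,\E\Theta)+\beta]dW,\\
&dY=[f(s,\Theta,\E\Theta)+\gamma]ds+ZdW,\\
&X(0)=h(Y(0))+x,\qquad Y(T)=g(X(T),\E X(T))+\zeta.
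\end{aligned}\right.
\end{equation}

\noindent\textbf{Assumption $A1$:} The coefficients $b,\sigma,f$ are progressively measurable, $g$ is $\cF_T$-measurable and $h$ is deterministic. They are $K$-Lipschitz in their state and mean arguments, and their values at the origin are square integrable.

\noindent\textbf{Assumption $A2$:} There is a left-continuous function $D:(0,T]\to\R^{n\times m}$, bounded by $K$, such that for every $\varepsilon>0$ some $\kappa_\varepsilon\in\cL^2_{\mathbb F}(0,T)$ satisfies
$$|\sigma(s,(0,0,z),0)-D(s)z|\le\varepsilon|z|+\kappa_\varepsilon(s),\qquad\forall z\in\R^{m\times d}.$$

Assumption $A2$ holds with $D=0$ if $\sigma$ is bounded or independent of $z$. It does not restrict the dependence on $\E Z$. Unless otherwise stated, $N$ denotes a constant that depends only on $K$ and $T$.

Let $\cI_t$ be the space of triples $\Theta=(X,Y,Z)$ on $[t,T]$ such that
\begin{equation}\label{eq:ito}
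dX=\dot Xds+\Sigma dW,\qquad dY=\dot Yds+ZdW,
\end{equation}
with $X(t),Y(t)\in\cL^2_{\cF_t}$ and $\dot X,\Sigma,\dot Y,Z\in\cL^2_{\mathbb F}(t,T)$. Let $\cD_t$ be the space of data $e=(\eta,\alpha,\beta,\gamma,\zeta)$ with $\eta\in\cL^2_{\cF_t}$, $\alpha,\beta,\gamma\in\cL^2_{\mathbb F}(t,T)$ and $\zeta\in\cL^2_{\cF_T}$. For $t=0$ the first entry is the vector $x$. Put
\begin{align*}
|\Theta|_t^2&=\sup_{t\le s\le T}\big(|X(s)|^2+|Y(s)|^2\big)+\int_t^T|Z|^2ds,\\
|e|_t^2&=|\eta|^2+\Big(\int_t^T|\alpha|ds\Big)^2+\int_t^T|\beta|^2ds+\Big(\int_t^T|\gamma|ds\Big)^2+|\zeta|^2,
\end{align*}
and $\|\cdot\|_t^2=\E|\cdot|_t^2$ in both cases. Every solution of \eqref{eq:sys} with $\|\Theta\|_0<\infty$ belongs to $\cI_0$.

\begin{definition}
System \eqref{eq:sys} is \emph{well posed} if it has exactly one solution in $\cI_0$ for every datum in $\cD_0$ and, for each fixed $(x,\alpha,\beta,\gamma)$, the map $\zeta\mapsto\Theta$ is continuous. It is \emph{Lipschitz well posed} with constant $L$ if, in addition, all these maps are $L$-Lipschitz.
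\end{definition}

A \emph{mean flow} is a function $\mu=(\mu_X,\mu_Y,\mu_Z)=\E\Theta^\circ$ with $\Theta^\circ\in\cI_0$. For $t\in(0,T]$, the \emph{frozen system} on $[t,T]$ is
\begin{equation}\label{eq:frozen}
\left\{\begin{aligned}
&dX=[b(s,\Theta,\mu)+\alpha]ds+[\sigma(s,\Theta,\mu)+\beta]dW,\\
&dY=[f(s,\Theta,\mu)+\gamma]ds+ZdW,\\
&X(t)-D(t)Y(t)=\eta,\qquad Y(T)=g(X(T),\mu_X(T))+\zeta.
\end{aligned}\right.
\end{equation}
Each $\Theta\in\cI_0$ solves \eqref{eq:sys} for exactly one datum, which we call its residual $\cR\Theta\in\cD_0$. Likewise, $\cR^\mu_t\Theta\in\cD_t$ is the datum for which $\Theta\in\cI_t$ solves \eqref{eq:frozen}. The latter map is local:
\begin{equation}\label{eq:loc}
\cR^\mu_t(\one_\Gamma\Theta+\one_{\Gamma^c}\Theta')=\one_\Gamma\cR^\mu_t\Theta+\one_{\Gamma^c}\cR^\mu_t\Theta',\qquad\Gamma\in\cF_t.
\end{equation}
For $e'\in\cD_0$ and $e\in\cD_t$, the datum $e'\oplus e\in\cD_0$ takes its initial entry and its values on $[0,t]$ from $e'$. It takes its values on $(t,T]$ and its terminal entry from $e$.

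\begin{lemma}\label{lem:corr}
Let Assumption $A1$ hold. For $\Theta\in\cI_0$ and $e\in\cD_0$, there is $\Theta'\in\cI_0$ such that $\cR\Theta'$ differs from $e$ only in the terminal entry and
$$\|\Theta'-\Theta\|_0+\|\cR\Theta'-e\|_0\le N\|\cR\Theta-e\|_0.$$
Under Assumption $A2$, the same holds for $\cR^\mu_t$.
\end{lemma}
\begin{proof}
Keep $Y(0)$ and $Z$, and take $(x,\alpha,\beta,\gamma)$ from $e$. Solve both equations of \eqref{eq:sys} forward in time from $(h(Y(0))+x,Y(0))$. The inequalities of Doob and Gronwall bound $\|\Theta'-\Theta\|_0$, and the Lipschitz property of $g$ then bounds the terminal entry. The frozen case is identical.
\end{proof}

Consequently, if \eqref{eq:sys} is well posed, then $S=\cR^{-1}$ is continuous on all of $\cD_0$. If \eqref{eq:sys} is Lipschitz well posed with constant $L$, then $S$ is Lipschitz with constant $L'=N(1+L)$.

For $\Theta\in\cI_t$, define an extension $\mathcal E\Theta\in\cI_0$ by setting $(X(s),Y(s))=\E_s(X(t),Y(t))$ for $s<t$, with $Z$ given by martingale representation. The map $\mathcal E$ is linear, and $\|\mathcal E\Theta\|_0\le3\|\Theta\|_t$.

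\begin{lemma}\label{lem:facts}
Let Assumptions $A1$--$A2$ hold and let $t\in(0,T]$.

(i) Add to a triple on $[0,t]$ the martingale $\E_s\xi$, where $\xi\in\cL^2_{\cF_t}$ has values in $\R^{n+m}$. Then the initial entry of the residual and its part on $[0,t]$ change by at most $N\|\xi\|_{L^2}$ in norm.

(ii) Let $\mu$ be a mean flow, $\Theta\in\cI_t$, and $\Gamma\in\cF_t$ with $\PP(\Gamma)<1$. There is $\Theta^\circ\in\cI_0$ with $\Theta^\circ=\Theta$ on $[t,T]\times\Gamma$ and $\E\Theta^\circ=\mu$ on $[t,T]$.

(iii) If $t_k\uparrow t$ and $\Theta^k$ is a bounded sequence of triples on $[0,t]$, then
$$|\sigma(s,\Theta^k,\E\Theta^k)-D(t)Z^k|\le K|\E Z^k|+r_k,\qquad\text{where }\ \E\int_{t_k}^tr_k^2ds\to0.$$
\end{lemma}
\begin{proof}
Part (i) follows from Assumption $A1$, Doob's inequality and the It\^o isometry. For (ii), put $(\bar x,\bar y,\bar z)=(\mu-\E\Theta)/\PP(\Gamma^c)$ and take
$$\Theta^\circ=\mathcal E\Big(\Theta+\one_{\Gamma^c}\big(\bar x,\ \bar y+\textstyle\int_t^\cdot\bar z\,dW,\ \bar z\big)\Big).$$
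For (iii), the smallest admissible $r_k\ge0$ satisfies, for every $\varepsilon>0$,
$$r_k\le K(|X^k|+|Y^k|+|\E X^k|+|\E Y^k|)+\kappa_\varepsilon+(\varepsilon+|D(s)-D(t)|)|Z^k|.$$
Integrate the square over $[t_k,t]\times\Omega$, let $k\to\infty$, and then let $\varepsilon\to0$.
\end{proof}

\section{Decoupling on terminal intervals}

\subsection{A splicing estimate}

Fix $t\in(0,T]$ and an $\cF_{t/2}$-measurable random variable $\upsilon$, uniformly distributed on $(0,1)$. For integers $k>4/t$, put
$$t_k=t-\frac2k,\qquad\tau_k=t_k+\frac\upsilon k,\qquad\tau_k'=\tau_k+\frac1{k^2},\qquad I_k=(\tau_k,\tau'_k].$$
Then $\tau_k<\tau'_k\le t$ are stopping times, and
\begin{equation}\label{eq:window}
\PP(s\in I_k)\le1/k,\qquad\forall s.
\end{equation}
The random position of $I_k$ will hide the splicing from the terms that contain $\E Z$.

Let $(p_j)$ be a finite probability vector. Choose a partition $(E^k_j)_j$ of $\Omega$, measurable with respect to $W(\tau'_k)-W(\tau_k)$, with $\PP(E^k_j)=p_j$. These events lie in $\cF_t$ and are independent of $\cF_{\tau_k}$. For integrable $\xi$ we have $\E_{t_k}\xi\to\E_t\xi$ in $L^1$, and hence
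\begin{equation}\label{eq:mix}
\E[\one_{E^k_j}\xi]\to p_j\E\xi.
\end{equation}

\begin{lemma}\label{lem:splice}
Let Assumptions $A1$--$A2$ hold. Take $\Theta^\circ\in\cI_0$, $\mu=\E\Theta^\circ$, $e\in\cD_t$ and finitely many $\Theta^j\in\cI_t$. Put
$$\bar\Theta=\sum_jp_j\Theta^j,\qquad\Psi^k=\Theta^\circ+\mathcal E\Big(\sum_j\one_{E^k_j}\Theta^j-\Theta^\circ\Big)\in\cI_0.$$
Then
\begin{align}
\lim_k\|\Psi^k-\Xi\|_t^2&=\sum_jp_j\|\Theta^j-\Xi\|_t^2,\qquad\forall\,\Xi\in\cI_t,\label{eq:spa}\\
\limsup_k\|\cR\Psi^k-\cR\Theta^\circ\oplus e\|_0&\le\Big(\sum_jp_j\|\cR^\mu_t\Theta^j-e\|_t^2\Big)^{1/2}+N\|\bar\Theta-\Theta^\circ\|_t.\label{eq:spb}
\end{align}
\end{lemma}
\begin{proof}
On $[t,T]$ we have $\Psi^k=\sum_j\one_{E^k_j}\Theta^j$, so \eqref{eq:spa} follows from \eqref{eq:mix}. Put $\Theta^\flat=\Theta^\circ+\mathcal E(\bar\Theta-\Theta^\circ)$ and $\nu=\E\Theta^\flat$. We claim that
\begin{equation}\label{eq:flat}
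\limsup_k\|\cR\Psi^k-\cR\Theta^\flat\oplus e\|_0^2\le\sum_jp_j\|\cR^\nu_t\Theta^j-e\|_t^2.
\end{equation}
This implies \eqref{eq:spb}. Indeed, by Lemma \ref{lem:facts}(i) and Assumption $A1$, replacing $\Theta^\flat$ by $\Theta^\circ$ and $\nu$ by $\mu$ changes each norm in \eqref{eq:flat} by at most $N\|\bar\Theta-\Theta^\circ\|_t$.

On $[0,t]$, the triple $\Psi^k$ is $\Theta^\flat$ plus the martingale with terminal value
$$\xi^k=\sum_j(\one_{E^k_j}-p_j)(X^j(t),Y^j(t)).$$
Define $\hat\xi^k$ by the same formula with $\E_{t_k}(X^j(t),Y^j(t))$ in place of $(X^j(t),Y^j(t))$. Then $\xi^k-\hat\xi^k\to0$ in $L^2$. By Lemma \ref{lem:facts}(i), we may compute the residual on $[0,t]$ with $\hat\xi^k$ in place of $\xi^k$.

The variable $\hat\xi^k$ is $\cF_{\tau'_k}$-measurable, and its conditional mean given $\cF_{\tau_k}$ is zero. Thus $\hat\xi^k=(\int U^kdW,\int V^kdW)$, where $U^k,V^k$ vanish outside $I_k$ and are bounded in $\cL^2_{\mathbb F}$. The modified triple agrees with $\Theta^\flat$ on $[0,t_k]$.

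On $[t_k,t]$ the drift entries of both residuals are bounded in $\cL^2_{\mathbb F}$. By the Cauchy--Schwarz inequality, they contribute $O(k^{-1/2})$ to the norm. The third component of the modified triple is $Z^\flat+V^k$, and \eqref{eq:window} gives
$$\int_0^t|\E V^k|^2ds\le\frac1k\E\int_0^t|V^k|^2ds\to0.$$
By Lemma \ref{lem:facts}(iii), the diffusion entries of the two residuals on $[t_k,t]$ therefore differ by $U^k-D(t)V^k+o(1)$ in $\cL^2_{\mathbb F}$. Put $\eta^j=X^j(t)-D(t)Y^j(t)$ and $\bar\eta=\sum_jp_j\eta^j$, and let $\eta$ be the first entry of $e$. The It\^o isometry and \eqref{eq:mix} give
\begin{align*}
\lim_k\E\int_0^t|U^k-D(t)V^k|^2ds&=\lim_k\E\Big|\sum_j\one_{E^k_j}(\eta^j-\bar\eta)\Big|^2\\
&=\sum_jp_j\E|\eta^j-\bar\eta|^2\le\sum_jp_j\E|\eta^j-\eta|^2.
\end{align*}
This accounts for the first entries on the right of \eqref{eq:flat}.

Finally, \eqref{eq:mix} and dominated convergence give $\E\Psi^k\to\nu$ in $L^2(t,T)$, and the first components also converge at $T$. Hence the part of $\cR\Psi^k$ on $(t,T]$ and its terminal entry agree, up to $o(1)$, with those of $\sum_j\one_{E^k_j}\cR^\nu_t\Theta^j$. Another application of \eqref{eq:mix} proves \eqref{eq:flat}.
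\end{proof}

One case will be used repeatedly. For $\Theta\in\cI_t$, splice $\Theta$ and $\Theta^\circ$ with weights $p$ and $1-p$, and take $e=\cR^\mu_t\Theta^\circ$. Then $\cR\Theta^\circ\oplus e=\cR\Theta^\circ$. With $a=\|\Theta-\Theta^\circ\|_t$ and $r=\|\cR^\mu_t\Theta-\cR^\mu_t\Theta^\circ\|_t$, the lemma reads
\begin{equation}\label{eq:rare}
\lim_k\|\Psi^k-\Theta^\circ\|_t=\sqrt p\,a,\qquad\limsup_k\|\cR\Psi^k-\cR\Theta^\circ\|_0\le\sqrt p\,r+Npa.
\end{equation}

\subsection{Well-posedness of the frozen system}

\begin{theorem}\label{th:main}
Let Assumptions $A1$--$A2$ hold and let \eqref{eq:sys} be well posed. Then the following hold for every mean flow $\mu$ and every $t\in(0,T]$.

(i) For every $e\in\cD_t$, system \eqref{eq:frozen} has a unique solution $\Theta\in\cI_t$. It depends continuously on $e$, and $\|\Theta\|_t\le N_\mu(1+\|e\|_t)$ with $N_\mu$ independent of $t$ and $e$.

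(ii) For fixed $(\alpha,\beta,\gamma,\zeta)$, there is a field $\Lambda_t:\Omega\times\R^n\to\R^m$, $\cF_t$-measurable in $\omega$ and continuous in space, such that for every $\eta\in\cL^2_{\cF_t}$ the solution satisfies
$$Y(t)=\Lambda_t\big(X(t)-D(t)Y(t)\big).$$
In particular, this holds for the solution of \eqref{eq:sys} when $\mu$ is its mean flow.

(iii) If \eqref{eq:sys} is Lipschitz well posed with constant $L$, then $\Lambda_t$ is $L'$-Lipschitz and
$$\E_t|\Theta-\Theta'|_t^2\le L'^2\,\E_t|\cR^\mu_t\Theta-\cR^\mu_t\Theta'|_t^2,\qquad\forall\,\Theta,\Theta'\in\cI_t.$$
\end{theorem}
\begin{proof}
\emph{Step 1: linear growth.} Fix $\Theta^\circ\in\cI_0$ with mean flow $\mu$. Choose $\delta>0$ such that $\|\cR\Psi-\cR\Theta^\circ\|_0<\delta$ implies $\|\Psi-\Theta^\circ\|_0\le1$. Let $\Theta\in\cI_t$. If $a>2$ in \eqref{eq:rare}, take $p=4/a^2$. The first limit equals $2$, so $\delta\le(2r+4N)/a$. In all cases,
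$$a\le\max\{2,(2r+4N)/\delta\}.$$
Since $\|\Theta^\circ\|_t$ and $\|\cR^\mu_t\Theta^\circ\|_t$ are bounded in $t$, we obtain $\|\Theta\|_t\le N_\mu(1+\|\cR^\mu_t\Theta\|_t)$.

\emph{Step 2: approximate solutions cannot oscillate.} For each $i$, let $(p^i_j)_j$ be a finite probability vector and let $\Theta^{ij}\in\cI_t$. Suppose that, for some $e\in\cD_t$ and $\Theta^*\in\cI_t$,
$$\sum_jp^i_j\|\cR^\mu_t\Theta^{ij}-e\|_t^2\to0,\qquad\Big\|\sum_jp^i_j\Theta^{ij}-\Theta^*\Big\|_t\to0.$$
We claim that
\begin{equation}\label{eq:noosc}
\sum_jp^i_j\|\Theta^{ij}-\Theta^*\|_t^2\to0.
\end{equation}
Take $\Gamma\in\cF_t$ with probability $1/2$. By Lemma \ref{lem:facts}(ii), there is $\Theta^\circ$ that equals $\Theta^*$ on $[t,T]\times\Gamma$ and has mean $\mu$ on $[t,T]$. Put
$$\hat\Theta^{ij}=\one_\Gamma\Theta^{ij}+\one_{\Gamma^c}\Theta^\circ,\qquad\hat e=\one_\Gamma e+\one_{\Gamma^c}\cR^\mu_t\Theta^\circ,\qquad\Xi=S(\cR\Theta^\circ\oplus\hat e).$$
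Note that $\Xi$ does not depend on $i$. For each $i$, apply Lemma \ref{lem:splice} to $(\hat\Theta^{ij})_j$ and $\hat e$. By \eqref{eq:loc}, the right side of \eqref{eq:spb} tends to zero as $i\to\infty$. The continuity of $S$ and \eqref{eq:spa} then give $\sum_jp^i_j\|\hat\Theta^{ij}-\Xi\|_t^2\to0$. Averaging over $j$ shows that $\Xi=\Theta^\circ$ on $[t,T]$. This proves \eqref{eq:noosc} on $\Gamma$, and the same argument applies to $\Gamma^c$.

In particular, take two solutions of \eqref{eq:frozen} with the same datum, give them weights $1/2$, and let $\Theta^*$ be their average. By \eqref{eq:noosc} they coincide. This proves uniqueness.

\emph{Step 3: if $\cR^\mu_t\Theta^j\to e$, then $\Theta^j$ converges to a solution with datum $e$.} By Lemma \ref{lem:corr}, we may assume that $\cR^\mu_t\Theta^j$ differs from $e$ only in the terminal entry. By Step 1 and the equations, the initial values and the integrands in \eqref{eq:ito} are then bounded in $L^2$. Their $L^2$-norm makes $\cI_t$ a Hilbert space, and it dominates $\|\cdot\|_t$ up to a constant.

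By weak compactness and Mazur's lemma, suitable convex combinations of $\{\Theta^j:j\ge i\}$ converge to some $\Theta^*\in\cI_t$. By \eqref{eq:noosc}, there are $j_i\ge i$ with $\|\Theta^{j_i}-\Theta^*\|_t\to0$. Passing to the limit in the integral form of \eqref{eq:frozen} gives $\cR^\mu_t\Theta^*=e$. This reasoning applies to every subsequence, so by uniqueness the whole sequence converges.

\emph{Step 4: existence.} Fix $e\in\cD_t$ with first entry $\eta$, and put
$$\varrho=\mathop{\rm ess\,inf}_{\Theta\in\cI_t}\E_t|\cR^\mu_t\Theta-e|_t^2.$$
By \eqref{eq:loc} this family is directed downwards, so $\E\varrho=\inf_\Theta\|\cR^\mu_t\Theta-e\|_t^2$. By Step 3, it suffices to show that $\E\varrho=0$.

Let $\Theta^\circ$ have mean flow $\mu$, and let $e^\circ=\cR^\mu_t\Theta^\circ$ have first entry $\eta^\circ$. Take events $E^k$ of probability $p$ as in Section 3.1, and write
$$(\one_{E^k}-p)\E_{t_k}[\eta-\eta^\circ]=\int_0^tU^kdW,$$
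where $U^k$ vanishes outside $I_k$. Form the datum $\cR\Theta^\circ\oplus(\one_{E^k}e+\one_{(E^k)^c}e^\circ)$ and add $U^k$ to its diffusion entry. Call the result $e^k$, and put $\Theta^k=Se^k$. By \eqref{eq:mix},
$$\limsup_k\|e^k-\cR\Theta^\circ\|_0^2\le p\|e-e^\circ\|_t^2.$$
Hence $w(p):=\limsup_k\|\Theta^k-\Theta^\circ\|_0$ tends to zero as $p\to0$. Fix $p$ so small that $w(p)<\infty$.

Put $P^k=X^k-D(t)Y^k$, $P^\circ=X^\circ-D(t)Y^\circ$ and $\chi^k=\sigma(s,\Theta^k,\E\Theta^k)-D(t)Z^k$. The drift of $P^k$ is bounded in $\cL^2_{\mathbb F}$. Therefore, with $o(1)$ understood in $L^2$ as $k\to\infty$,
$$P^k(t)=P^k(\tau_k)+(\one_{E^k}-p)(\eta-\eta^\circ)+\int_{\tau_k}^t\chi^kdW+o(1).$$
Lemma \ref{lem:facts}(iii) and \eqref{eq:window} give $\E\int_{I_k}|\chi^k|^2ds\to0$. Also $P^\circ(\tau_k)\to\eta^\circ$ in $L^2$. Thus, on $E^k$,
$$P^k(t)-\eta=(P^k-P^\circ)(\tau_k)-p(\eta-\eta^\circ)+\int_{\tau'_k}^t\chi^kdW+o(1).$$
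The first term on the right is independent of $E^k$. Since $E^k\in\cF_{\tau'_k}$, Lemma \ref{lem:facts}(iii) also gives
$$\limsup_k\E\Big[\one_{E^k}\Big|\int_{\tau'_k}^t\chi^kdW\Big|^2\Big]\le2K^2p\limsup_k\int_{t_k}^t|\E Z^k|^2ds\le Np\,w(p)^2.$$
These facts control the first entry of $\cR^\mu_t\Theta^k-e$ on $E^k$. On that event, the other entries arise only from replacing $\E\Theta^k$ by $\mu$. Their contribution to $|\cdot|_t$ is at most the deterministic number $N\|\Theta^k-\Theta^\circ\|_0$. Since $E^k\in\cF_t$, we conclude that
$$p\,\E\varrho=\lim_k\E[\one_{E^k}\varrho]\le\limsup_k\E\big[\one_{E^k}|\cR^\mu_t\Theta^k-e|_t^2\big]\le Np\big(w(p)^2+p^2\E|\eta-\eta^\circ|^2\big).$$
Divide by $p$ and let $p\to0$. This proves existence. Continuity follows from Step 3, so (i) holds.

\emph{Step 5: the field.} The map $\mathcal N:\eta\mapsto Y(t)$ is continuous in $L^2$. By \eqref{eq:loc} and uniqueness, $\mathcal N\eta=\mathcal N\eta'$ on $\{\eta=\eta'\}$. The representation of such operators by fields is classical \cite{Vrkoc}, and we recall the argument. Put $\Lambda_t(q)=\mathcal Nq$ for $q\in\mathbb Q^n$. Then $\mathcal N\eta=\Lambda_t(\eta)$ whenever $\eta$ is $\mathbb Q^n$-valued.

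Suppose that $\Lambda_t$ is not almost surely uniformly continuous on bounded subsets of $\mathbb Q^n$. Then there are $\delta>0$, an event $\Gamma$ of positive probability, and uniformly bounded $\cF_t$-measurable rational vectors $q_i,q'_i$, such that $|q_i-q'_i|\le1/i$ and $|\Lambda_t(q_i)-\Lambda_t(q'_i)|\ge\delta$ on $\Gamma$. Choose an $\cF_t$-measurable random subsequence, one coordinate at a time, along which $q_i$ converges almost surely. Both sequences then have the same limit in $L^2$, which contradicts the continuity of $\mathcal N$. Hence $\Lambda_t$ extends continuously to $\R^n$, and (ii) follows by approximating $\eta$.

\emph{Step 6: the Lipschitz case.} Now \eqref{eq:rare} gives $\sqrt p\,a\le L'(\sqrt p\,r+Npa)$. Letting $p\to0$ yields $a\le L'r$. Given $\Theta,\Theta'\in\cI_t$ and $\Gamma\in\cF_t$ with $\PP(\Gamma)<1$, use Lemma \ref{lem:facts}(ii) to choose $\Theta^\circ$ equal to $\Theta'$ on $\Gamma$. Apply $a\le L'r$ to $\one_\Gamma\Theta+\one_{\Gamma^c}\Theta^\circ$. By \eqref{eq:loc},
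$$\E\big[\one_\Gamma|\Theta-\Theta'|_t^2\big]\le L'^2\,\E\big[\one_\Gamma|\cR^\mu_t\Theta-\cR^\mu_t\Theta'|_t^2\big].$$
By additivity this holds for every $\Gamma\in\cF_t$, which proves (iii).
\end{proof}

\subsection{Systems with common noise}

The mean must in general be frozen in Theorem \ref{th:main}; see Example 6.1. A common noise removes this restriction. Let $\{\cG_s\}$ be the augmented filtration of the first component $W^1$.

\noindent\textbf{Assumption $A3$:} In \eqref{eq:sys}, the means $\E\Theta(s)$ and $\E X(T)$ are replaced by the conditional laws of $\Theta(s)$ given $\cG_s$ and of $X(T)$ given $\cG_T$. Assumption $A1$ holds with the $2$-Wasserstein distance in these arguments. The coefficient $\sigma$ depends only on $(s,\omega)$, on $(X,Y)$ and on the conditional law of $(X,Y)$.

\begin{theorem}\label{th:common}
Let Assumption $A3$ hold and let the system be well posed on $[0,T]$. For every $t\in(0,T]$, the same conditional McKean--Vlasov system on $[t,T]$, with $X(t)=\eta$, has a unique solution for every datum in $\cD_t$. This solution is continuous in the datum. If the system is Lipschitz well posed on $[0,T]$ with constant $L$, the solution is $L'$-Lipschitz in the datum.
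\end{theorem}
\begin{proof}
Put $D=0$, and replace $\cR^\mu_t$ by the residual $\cR_t$ of the unfrozen system on $[t,T]$. The expected squared Wasserstein distance between two conditional laws is at most the mean square distance of the variables. Hence Lemmas \ref{lem:corr} and \ref{lem:facts}(i) remain valid. Lemma \ref{lem:facts}(iii) holds without the term $K|\E Z^k|$. Identity \eqref{eq:loc} holds for $\Gamma\in\cG_t$.

Construct $\upsilon$ and the events $E^k_j$ from $W^1$ alone. On $(t,T]$ and in the terminal entry, $\cR\Psi^k$ now equals $\sum_j\one_{E^k_j}\cR_t\Theta^j$ exactly. The proof of Lemma \ref{lem:splice} on $[0,t]$ is unchanged. Thus that lemma holds for $\cR_t$ and every $\Theta^\circ\in\cI_0$.

Steps 1 and 3 of the preceding proof apply as written. In Step 2, take $\Gamma=\Omega$ and $\Theta^\circ=\mathcal E\Theta^*$. In Step 4, define $\varrho$ by conditioning on $\cG_t$, which contains $E^k$. There $\E\int_{t_k}^t|\chi^k|^2ds\to0$, and the last four entries of $\cR_t\Theta^k-e$ vanish on $E^k$, so the final estimate persists. In Step 6, apply $a\le L'r$ with $\Theta^\circ=\mathcal E\Theta'$.
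\end{proof}

The map $\eta\mapsto Y(t)$ in Theorem \ref{th:common} plays the role of the master field, lifted to random variables.

\section{Necessity of regular decoupling fields}

In this section the system is \emph{classical}: there are no mean-field terms, and $h=0$. We drop the superscript $\mu$ and put $\cR_0=\cR$. Solvability of perturbed systems is no longer assumed.

\begin{definition}
A solution $\Theta^\circ$ with datum $(x,\alpha,\beta,\gamma,\zeta^\circ)$ is \emph{locally stable} with constant $L$ if there is $\delta>0$ with the following property. Whenever $\Theta$ solves \eqref{eq:sys} with a datum $(x,\alpha,\beta,\gamma,\zeta)$ and $\|\Theta-\Theta^\circ\|_0\le\delta$, we have $\|\Theta-\Theta^\circ\|_0\le L\|\zeta-\zeta^\circ\|_{L^2}$.
\end{definition}

\begin{theorem}\label{th:local}
Let the system be classical, and let Assumptions $A1$--$A2$ hold with $D=0$. If $\Theta^\circ$ is locally stable with constant $L$, then for all $t\in[0,T]$ and $\Theta\in\cI_t$,
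$$\E_t|\Theta-\Theta^\circ|_t^2\le L'^2\,\E_t|\cR_t\Theta-\cR_t\Theta^\circ|_t^2.$$
In particular, $\Theta^\circ$ is the only solution with its datum.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:corr}, $\|\Psi-\Theta^\circ\|_0\le L'\|\cR\Psi-\cR\Theta^\circ\|_0$ whenever both norms are small enough. Let $t>0$. In \eqref{eq:rare} we have $\|\Psi^k-\Theta^\circ\|_0\le3\|\Psi^k-\Theta^\circ\|_t$, so both norms are $O(\sqrt p)$ for large $k$. Letting $k\to\infty$ and then $p\to0$ gives $a\le L'r$. Apply this to $\one_\Gamma\Theta+\one_{\Gamma^c}\Theta^\circ$, $\Gamma\in\cF_t$, to obtain the conditional estimate. The case $t=0$ follows by letting $t\downarrow0$.
\end{proof}

Now let $\sigma$ be independent of $z$. We use the standard short-time theorem \cite[Section 8.2]{Zhang}. Suppose that the terminal function is $L_0$-Lipschitz and square integrable at the origin. Then the system is uniquely solvable on intervals of length at most $\delta(K,L_0)$, for every square integrable initial value. The solution is Lipschitz in the initial value and in an additive terminal perturbation, with a constant depending only on $K$ and $L_0$.

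Set $\alpha,\beta,\gamma,\zeta$ equal to zero; fixed values can be absorbed into the coefficients. Following \cite{MWZZ}, a \emph{regular decoupling field} is a progressively measurable field $\Lambda$, uniformly Lipschitz in space, with $\Lambda_t(0)\in\cL^2_{\cF_t}$ and $\Lambda_T=g$, that has the following property for some $\delta>0$. On any $[t_1,t_2]$ of length at most $\delta$, the system with $X(t_1)=\eta\in\cL^2_{\cF_{t_1}}$ and $Y(t_2)=\Lambda_{t_2}(X(t_2))$ has a unique solution, and this solution satisfies $Y(s)=\Lambda_s(X(s))$.

\begin{theorem}\label{th:iff}
Let the system be classical, let Assumption $A1$ hold, and let $\sigma$ be independent of $z$. The following are equivalent.

(i) There is $L$ such that, for every $x\in\R^n$, some solution $\Theta^x$ with datum $(x,0,0,0,0)$ is locally stable with constant $L$.

(ii) The system has a regular decoupling field on $[0,T]$.
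\end{theorem}
\begin{proof}
(ii)$\Rightarrow$(i). This is the usual patching argument \cite{Delarue,MWZZ}. Take a fine partition $(s_i)$ of $[0,T]$ and concatenate the local solutions to obtain $\Theta^x$. Let $\Theta$ be a solution with terminal perturbation $\zeta$, and put $\zeta_i=Y(s_i)-\Lambda_{s_i}(X(s_i))$. On $[s_{i-1},s_i]$, compare $\Theta$ with the unperturbed local solution starting from $X(s_{i-1})$. This bounds $\|\zeta_{i-1}\|_{L^2}$ by a constant times $\|\zeta_i\|_{L^2}$. Thus all $\zeta_i$ are controlled by $\zeta$. Comparing $\Theta$ with $\Theta^x$ on successive intervals gives (i).

(i)$\Rightarrow$(ii). Write $\Delta\Theta=\Theta^x-\Theta^{x'}$. Theorem \ref{th:local} gives
\begin{equation}\label{eq:cone}
\E_t|\Delta\Theta|_t^2\le L'^2|\Delta X(t)|^2,\qquad|\Delta Y(t)|\le L'|\Delta X(t)|.
\end{equation}
By path continuity, the second inequality holds for all $t$ simultaneously. We show that $x\mapsto X^x(t)$ is onto by adapting Kunita's argument for stochastic flows \cite{Kunita}. A modification is needed because $b$ depends on $Z$. In this proof, constants may also depend on $L$ and $n$.

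For $x\ne x'$ and real $q\ne0$, we claim that
\begin{equation}\label{eq:mom}
\E\sup_s|\Delta X(s)|^q\le N_q|x-x'|^q.
\end{equation}
Put $V=\varepsilon+|\Delta X|^2-{\rm sgn}(q)\vartheta|\Delta Y|^2$, where $\varepsilon>0$, $0<\vartheta\le1$ and $\vartheta L'^2\le1/2$. By \eqref{eq:cone}, $V$ is comparable to $\varepsilon+|\Delta X|^2$. It\^o's formula gives $dV=v_1ds+v_2dW$, with
$$\big|v_1+{\rm sgn}(q)\vartheta|\Delta Z|^2\big|\le N(V+V^{1/2}|\Delta Z|),\qquad|v_2|\le N(V+\vartheta V^{1/2}|\Delta Z|).$$
The drift of $V^q$ is therefore at most
$$V^{q-1}\Big[N_q(V+V^{1/2}|\Delta Z|)-(|q|\vartheta-N_q\vartheta^2)|\Delta Z|^2\Big].$$
For $\vartheta$ small, depending on $q$, this is at most $N'_qV^q$. Hence $e^{-N'_qs}V^q$ is a nonnegative supermartingale. Its maximal inequality gives $\E\sup_sV^{q/2}\le N_qV(0)^{q/2}$. Letting $\varepsilon\to0$ proves \eqref{eq:mom}.

By Kolmogorov's criterion, $x\mapsto X^x\in C([0,T];\R^n)$ has a continuous version. For $r\ge1$ and $|v|\le1$, put $F_r(v,s)=(X^{rv}(s)-X^0(s))/r$. These fields satisfy \eqref{eq:mom} uniformly in $r$. Thus the $\frac12$-H\"older constant $H_r$ of $v\mapsto F_r(v,\cdot)$ satisfies $\E H_r\le N$.

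For $\varepsilon\in(0,1)$, take an $\varepsilon^4$-net of the unit sphere with at most $N\varepsilon^{-4n}$ points. Using \eqref{eq:mom} with $q=-(4n+1)$ at these points, we get
$$\PP\Big(\min_{|v|=1,\ s\le T}|F_r(v,s)|\le\varepsilon\Big)\le\PP(H_r>1/\varepsilon)+N\varepsilon^{-4n}(2\varepsilon)^{4n+1}\le N\varepsilon.$$
The map $F_r(\cdot,0)$ is the identity. Outside the above event, homotopy invariance of the degree shows that the range of $F_r(\cdot,s)$ contains the ball of radius $\varepsilon$ for every $s$. Take $r=\varepsilon^{-2}$ and let $\varepsilon\to0$. It follows that, almost surely, $x\mapsto X^x(s)$ is onto for all $s$. In particular, $\{X^x(s):x\in\mathbb Q^n\}$ is dense.

By \eqref{eq:cone}, the rule $\Lambda_s(X^x(s))=Y^x(s)$, $x\in\mathbb Q^n$, defines an $L'$-Lipschitz field on $\R^n$. It satisfies $\Lambda_T=g$ and $|\Lambda_s(0)|\le|Y^0(s)|+L'|X^0(s)|$. Enumerate $\mathbb Q^n$, and let $x_i(s,\xi)$ be the first point $x$ with $|X^x(s)-\xi|<1/i$. Then $\Lambda_s(\xi)=\lim_iY^{x_i(s,\xi)}(s)$, so $\Lambda$ is progressively measurable.

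For $\eta\in\cL^2_{\cF_t}$, the triples $\Theta^{x_i(t,\eta)}$ solve the equations on $[t,T]$, because $x_i(t,\eta)$ is $\cF_t$-measurable and countably valued. By \eqref{eq:cone}, they are square integrable and form a Cauchy sequence. Their limit is a solution with $X(t)=\eta$ and $Y(s)=\Lambda_s(X(s))$. Its restrictions provide the required local solutions, and these are unique by the short-time theorem.
\end{proof}

\begin{remark}
Regard $(Y(0),Z)$ as controls and run both equations forward. Then $\|\zeta\|_{L^2}^2=\E|Y(T)-g(X(T))|^2$ is the continuous-time loss of the deep BSDE method, for which Han and Long \cite{HL} proved a posteriori estimates under weak coupling or monotonicity conditions. In the setting of Theorem \ref{th:iff}, this loss bounds the squared error, uniformly in $x$, exactly when a regular decoupling field exists.
\end{remark}

\section{Necessity of convexity in backward control}

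Let $m=n$ and $d=1$, and let $\mathcal U[t,T]$ be the space $\cL^2_{\mathbb F}(t,T)$ of controls, with norm $\|\cdot\|$. Consider the state equation
\begin{equation}\label{eq:state}
dY=(AY+Bu+CZ+\gamma)ds+ZdW,\qquad Y(T)=\zeta,
\end{equation}
and a running cost $\ell(s,y,z,u)$.

\noindent\textbf{Assumption $A4$:} The matrices $A,B,C$ are bounded and progressively measurable. The cost $\ell$ is progressively measurable and has a uniformly Lipschitz gradient in $(y,z,u)$. The process $\ell(\cdot,0)$ is integrable and $\nabla\ell(\cdot,0)$ is square integrable. For some $c>0$, $\ell-\frac c2|u|^2$ is convex in $u$. There is a continuous deterministic symmetric matrix function $R$ on $[0,T]$ such that, for every $\varepsilon>0$, some $\kappa_\varepsilon\in\cL^2_{\mathbb F}(0,T)$ satisfies
$$|\ell_z(s,0,z,0)-R(s)z|+|\ell_u(s,0,z,0)|\le\varepsilon|z|+\kappa_\varepsilon(s),\qquad\forall z.$$

No convexity in $(y,z)$ is assumed, and $R$ may be negative. For $\rho\in\mathcal U[0,T]$, consider the Hamiltonian system
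\begin{equation}\label{eq:ham}
\left\{\begin{aligned}
&dX=\big[-A^\top X-\ell_y+\hat b(s,\E\Theta)+\alpha\big]ds+\big[-C^\top X-\ell_z+\hat\sigma(s,\E\Theta)+\beta\big]dW,\\
&dY=\big[AY+Bu+CZ+\hat f(s,\E\Theta)+\gamma\big]ds+ZdW,\\
&B^\top X+\ell_u+\rho=0,\qquad X(0)=h(Y(0))+x,\qquad Y(T)=\zeta.
\end{aligned}\right.
\end{equation}
The derivatives of $\ell$ are evaluated at $(s,Y,Z,u)$. The mean-field terms $\hat b,\hat\sigma,\hat f$ and the function $h$ are arbitrary, subject to Assumption $A1$. An initial cost $G$ corresponds to $h=-\nabla G$.

The stationarity condition has a unique solution $u=\mathbf u^\rho(s,\Theta)$. It is Lipschitz in $\Theta$, uniformly in $\rho$, and $|\mathbf u^\rho(s,0,0,z)|\le c^{-1}|\ell_u(s,0,z,0)+\rho|$. Hence \eqref{eq:ham} is a system of the form \eqref{eq:sys} that satisfies Assumptions $A1$--$A2$ with $D=-R$.

With the state given by \eqref{eq:state}, define
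$$J_t(u)=\E\Big[\frac12\langle R(t)Y(t),Y(t)\rangle+\int_t^T\ell(s,Y,Z,u)ds\Big],\qquad u\in\mathcal U[t,T].$$
We call a family of functionals \emph{uniformly convex} if, for some $a_0>0$, each of them remains convex after subtracting $a_0\|u\|^2$.

\begin{theorem}\label{th:convex}
Let Assumption $A4$ hold.

(i) If \eqref{eq:ham} is well posed for every $\rho$, then $J_t$ is convex for all $t\in[0,T)$ and all $\gamma,\zeta$.

(ii) If \eqref{eq:ham} is Lipschitz well posed with a constant independent of $\rho$, then the family of all these functionals is uniformly convex.

(iii) Suppose that there are no mean-field terms, that $h=-\nabla G$, and that $G(y)-\frac12\langle R(0)y,y\rangle$ is convex. Then the hypothesis of (ii) holds if and only if the functionals $J(u)=G(Y(0))+\E\int_0^T\ell\,ds$, indexed by $(\gamma,\zeta)$, are uniformly convex.
\end{theorem}
\begin{proof}
(i) Fix $\gamma,\zeta,\rho$, and put $F_t(u)=J_t(u)+\E\int_t^T\langle\rho,u\rangle ds$ for $t\in(0,T]$. Let $\Theta^u$ consist of the state $(Y,Z)$ and the solution of
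$$dX=-(A^\top X+\ell_y)ds-(C^\top X+\ell_z)dW,\qquad X(t)=-R(t)Y(t).$$
The functional $F_t$ is continuously differentiable. It\^o's formula, applied to the product of $X$ with a variation of $Y$, gives $\nabla F_t(u)=B^\top X+\ell_u+\rho$. Strong convexity in $u$ yields
$$|u-\mathbf u^\rho(s,\Theta^u)|\le c^{-1}|\nabla F_t(u)|.$$
Freeze the mean at $\mu=0$. The residual $\cR^0_t\Theta^u$ differs from the fixed datum
$$\big(0,\,-\hat b(\cdot,0),\,-\hat\sigma(\cdot,0),\,\gamma-\hat f(\cdot,0),\,\zeta\big)$$
by at most a constant times $\|\nabla F_t(u)\|$. Theorem \ref{th:main}(i) now has two consequences. First, all sequences $u_i$ with $\nabla F_t(u_i)\to0$ converge to one and the same limit. Second,
\begin{equation}\label{eq:grad}
\|u\|\le N_1(1+\|\nabla F_t(u)\|),
\end{equation}
with $N_1$ independent of $t$.

We use Ekeland's principle \cite{Ekeland} in the following form. If $F$ is $C^1$ and bounded below, then for every $u$ and $r>0$ there is $v$ with
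\begin{equation}\label{eq:eke}
F(v)\le F(u),\qquad\|v-u\|\le r,\qquad\|\nabla F(v)\|\le(F(u)-\inf F)/r.
\end{equation}
If $F_t$ is bounded below, then \eqref{eq:grad} and \eqref{eq: eke} with $r=\|u\|/2$ give
\begin{equation}\label{eq:coer}
F_t(u)\ge\inf F_t+\frac{\|u\|^2}{4N_1}-\frac{\|u\|}2.
\end{equation}

We next show that every $F_t$, $t>0$, is bounded below. Expand $\ell$ from the origin successively in $z$, $y$ and $u$. By Assumption $A4$ and Young's inequality, for each $\varepsilon>0$ there are a constant $N_\varepsilon$ and an integrable process $k_\varepsilon\ge0$ such that
$$\ell(s,y,z,u)+\langle\rho,u\rangle\ge\tfrac12\langle R(s)z,z\rangle+\tfrac c4|u|^2-\varepsilon|z|^2-N_\varepsilon|y|^2-k_\varepsilon(s).$$
Let $0<t'<t\le t'+\delta$ and $u\in\mathcal U[t',T]$. The standard BSDE estimate bounds $\E\sup|Y|^2+\E\int(|Z|^2+|\dot Y|^2)ds$ by a constant times $1+\|u\|^2$. Moreover,
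$$\E\langle R(t)Y(t),Y(t)\rangle-\E\langle R(t)Y(t'),Y(t')\rangle=\E\int_{t'}^t\big(\langle R(t)Z,Z\rangle+2\langle R(t)Y,\dot Y\rangle\big)ds.$$
The terms quadratic in $Z$ thus cancel in $F_{t'}-F_t$, up to the modulus of continuity $w_R$ of $R$. We obtain
\begin{align*}
F_{t'}(u)\ge{}&F_t(u|_{[t,T]})+\frac c4\E\int_{t'}^t|u|^2ds-\E\int_0^Tk_\varepsilon ds\\
&-N_2\big(\varepsilon+N_\varepsilon\delta+\sqrt\delta+w_R(\delta)\big)(1+\|u\|^2),
\end{align*}
where $N_2$ is independent of $t,t',\varepsilon,\delta$. Choose $\varepsilon$ and then $\delta$ so that the coefficient of $1+\|u\|^2$ is less than $\min\{c/4,1/(4N_1)\}$. By \eqref{eq:coer}, boundedness from below passes from $F_t$ to $F_{t'}$. It holds trivially at $t=T$, and $\delta$ is independent of $t$. Hence it holds for all $t>0$.

By \eqref{eq:eke}, $F_t$ has a minimizing sequence along which its gradient tends to zero. By the first consequence above, every critical point of $F_t$ is the limit of this sequence, and is therefore a global minimizer. Any $u^*\in\mathcal U[t,T]$ is a critical point for the choice $\rho=-\nabla J_t(u^*)$, extended by zero to $[0,t)$. Thus $J_t$ lies above all its tangent planes, and it is convex. Since $J_t(u|_{[t,T]})\to J_0(u)$ as $t\downarrow0$, $J_0$ is convex as well.

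(ii) Take $t>0$, $u^*$ and $\rho$ as in the last paragraph. Theorem \ref{th:main}(iii) gives $\|v-u^*\|\le N_3\|\nabla F_t(v)\|$ for all $v$, with $N_3$ independent of $t,\rho,\gamma,\zeta$. Applying \eqref{eq:eke} with $r=\|u-u^*\|/2$, we get
$$J_t(u)-J_t(u^*)-\langle\nabla J_t(u^*),u-u^*\rangle\ge\frac{\|u-u^*\|^2}{4N_3}.$$
Hence $J_t-\|\cdot\|^2/(4N_3)$ is convex. This property passes to $t=0$.

(iii) The functional $J$ is $J_0$ plus a convex function of $Y(0)$, so necessity follows from (ii). Conversely, the solutions of \eqref{eq:ham} correspond bijectively to the critical points of
$$J(u)-\langle x,Y(0)\rangle+\E\int_0^T\big(\langle\rho,u\rangle-\langle\alpha,Y\rangle-\langle\beta,Z\rangle\big)ds.$$
The added terms are affine in $u$. The gradient is therefore strongly monotone and Lipschitz in $u$, and Lipschitz in $\zeta$, with constants independent of the data. There is exactly one critical point, and it is Lipschitz in $\zeta$. So is the corresponding triple.
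\end{proof}

\begin{remark}\label{rem:LQ}
Consider the reduced LQ problem of \cite{WZ}, in which the cross weights between $Z$ and $u$ vanish. Suppose that the control weights $R_{22},\widetilde R_{22}$ are uniformly positive and that the weight $R_{11}$ of $Z$ is continuous. Eliminating $\E u$ puts the Hamiltonian system in the form \eqref{eq:ham} with $R=R_{11}$. The system is linear, so $\rho$ only shifts the datum, and unique solvability for all data implies Lipschitz well-posedness by the closed graph theorem. Thus unique solvability alone forces uniform convexity of the cost with mean-field terms removed and with initial weight $R_{11}(0)$.

When the first Riccati equation of \cite{WZ} has a solution $\Upsilon$, the homogeneous frozen system satisfies $Y=\Upsilon X$. Equivalently,
$$Y=(I+\Upsilon R_{11})^{-1}\Upsilon\,(X+R_{11}Y).$$
The field $\Lambda_t$ of Theorem \ref{th:main} is the nonlinear counterpart of this matrix.
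\end{remark}

\section{Examples}

In the following examples $n=m=d=1$, $T=2$ and $h=0$. The systems are displayed without their nonhomogeneous terms.

\medskip
\textbf{Example 6.1} (The mean must be frozen.) Consider
$$dX=\E[Y]ds,\qquad dY=ZdW,\qquad Y(2)=\E[X(2)].$$
For general data, $Y(s)=\E X(2)+\E_s[\zeta-\int_s^2\gamma\,dr]$. The forward equation then gives $\E X(2)=2\E X(2)$ plus a bounded linear functional of the datum. Hence the system is Lipschitz well posed.

On $[1,2]$ with zero nonhomogeneous terms, however, $\E X(2)=\E X(1)+\E X(2)$. There is no solution unless $\E X(1)=0$. Thus Theorem \ref{th:main} fails for the unfrozen system. With deterministic data and no diffusion, the same equations show that it fails for ordinary differential equations.

\medskip
\textbf{Example 6.2} (The coordinate $X-DY$ is needed.) Consider
$$dX=Yds+2ZdW,\qquad dY=ZdW,\qquad Y(2)=X(2).$$
For general data, the process $M=X-(s-1)Y$ satisfies
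$$dM=\big(\alpha-(s-1)\gamma\big)ds+\big((3-s)Z+\beta\big)dW,\qquad M(2)=-\zeta.$$
Martingale representation determines $M$ and $Z$. Then $M(0)=x+Y(0)$ determines $Y(0)$. The system is therefore Lipschitz well posed.

With zero nonhomogeneous terms, the solutions on $[t,2]$ satisfy $X(t)=(t-1)Y(t)$, and $Y(t)$ is arbitrary. So $Y(1)$ is not a function of $X(1)$. On the other hand, $Y(t)=(X(t)-2Y(t))/(t-3)$ for every $t$, in agreement with Theorem \ref{th:main}.

\medskip
\textbf{Example 6.3} (Continuity is needed, and it does not give a Lipschitz field.) Let $g:\R\to[-1,1]$ be $1$-Lipschitz, and consider
$$dX={\rm sgn}(s-1)Yds,\qquad dY=ZdW,\qquad Y(2)=g(X(2)).$$
For general data, put $V=Y(2)-\zeta$. The system is equivalent to
$$V=g(\xi+\mathcal KV),\qquad\mathcal KV=\int_0^2{\rm sgn}(s-1)\E_sV\,ds,$$
where $\xi\in L^2$ is a bounded linear function of the datum. If $V=\E V+\int_0^2\psi\,dW$, then
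$$\mathcal KV=\int_0^2(1-|s-1|)\psi\,dW.$$
Thus $0\le\mathcal K\le I$, and $\|\mathcal KV\|_{L^2}<\|V\|_{L^2}$ for $V\ne0$. The map $V\mapsto g(\xi+\mathcal KV)$ is nonexpansive on the unit ball of $L^2$, so it has a fixed point by Browder's theorem \cite{Browder}. The strict inequality makes the fixed point unique. Hence the system is uniquely solvable for every datum.

First let $g$ be the projection onto $[-1,1]$. For each $y\in[-1,1]$, the triple $(y(s-1),y,0)$ solves the system on $[1,2]$ with $X(1)=0$. There is no decoupling field at time $1$. So unique solvability alone is not enough in Theorem \ref{th:main}.

Next let $g=\tanh$, and put $\phi(v)={\rm artanh}\,v-v$. The equation becomes $\phi(V)+(I-\mathcal K)V=\xi$. Since $\phi'(v)\ge v^2$, we have $(\phi(v)-\phi(v'))(v-v')\ge(v-v')^4/12$. It follows that
$$\|V-V'\|_{L^2}^3\le12\|\xi-\xi'\|_{L^2},$$
and the system is well posed. With zero nonhomogeneous terms, $\Lambda_1=\phi^{-1}$, which behaves like $(3x)^{1/3}$ near the origin. The linearization at the zero solution is ill posed, because $I-\mathcal K$ has no bounded inverse. Theorem \ref{th:main} therefore cannot be obtained by linearizing the system.

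\section{Conclusion}

For Lipschitz FBSDEs satisfying Assumption $A2$, well-posedness on one interval forces the system with frozen mean to decouple at every positive time. For classical systems with diffusion free of $Z$, regular decoupling fields characterize uniform local stability. For the backward control problems of Assumption $A4$, convexity is necessary for well-posedness of the Hamiltonian systems, apart from the initial and mean-field terms of the cost.

The proofs do not cover diffusions whose growth in $Z$ is linear but not of the form $D(t)Z$, nor general dependence on the law without a common noise. In the first case, the coordinate that should replace $X-DY$ remains to be identified.

\end{document}
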